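# THE COST OF DISCARDING STATIC RESPONSES IN MULTIVARIATE LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Static responses have zero regression coefficients and are conditionally independent of the dynamic responses. In fixed dimension, they can be discarded with no loss of efficiency. We show that this fails when the number of ancillary responses is asymptotic to $\kappa n$, where $n$ is the sample size and $\kappa>0$. We assume normal errors, known response categories, fixed numbers of predictors and dynamic responses, and a sparse graph among the nondynamic responses. We find the asymptotic minimax variance over all estimators when the static responses are kept. For $\kappa<1$, discarding them multiplies the attainable gain in precision over least squares by exactly $1-\kappa$. This holds if there are enough static responses and either the degree may grow polynomially or the eigenvalue bound may grow logarithmically, with sufficiently large constants. For $\kappa\ge1$ and a slightly faster growing eigenvalue bound, the entire gain is lost. A vanishing fraction of static responses can cause this loss, and under bounded eigenvalues our example uses the smallest possible order of them.

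**Key words and phrases:** Ancillary response, Gaussian graphical model, least favorable prior, minimax lower bound, response variable selection.

## 1. Introduction

We study $n$ independent observations from the regression

$$Y=\alpha+\beta X+\varepsilon,\qquad \varepsilon\sim N_r(0,\Sigma),\tag{1.1}$$

with $r$ responses, $p$ predictors, and error precision matrix $\Omega=\Sigma^{-1}$. Khare and Su (2024) divide the responses into three sets. The dynamic responses $\mathcal D$ correspond to the nonzero rows of $\beta$. Among the others, the static responses $\mathcal S$ satisfy $\Omega_{\mathcal D,\mathcal S}=0$, and the rest form the ancillary set $\mathcal A$. We write $q=|\mathcal D|$, $m=|\mathcal A|$, and $r_{\mathcal S}=|\mathcal S|$.

**Motivation.** Adjusting for the ancillary responses reduces the error covariance relevant to $\beta_{\mathcal D}$ from $\Sigma_{\mathcal D}$ to $\Sigma_{\mathcal D|\mathcal A}=\mathrm{var}(\varepsilon_{\mathcal D}\mid\varepsilon_{\mathcal A})$. Proposition 2 of Khare and Su shows that, in fixed dimension, the static responses add nothing further. Their oracle model therefore omits these responses, and they suggest not measuring them in future experiments. Their high-dimensional theory restricts the growth of $m$. Their breast cancer analysis, however, selects 45 and 83 ancillary responses on two chromosomes, with $n=89$.

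We ask how far the advice to discard static responses extends. It is correct when $m=o(n)$. When $m$ is of order $n$, it can cost the whole benefit of the ancillary responses. The adjustment depends on a large nuisance covariance matrix. Sparsity makes this matrix estimable when every response is observed, but marginalizing over the static responses can destroy the sparsity.

**Connections with existing literature.** Brown (1990) shows that the usual covariance-adjusted estimator can be inadmissible. The closest work to ours is Dicker (2013), on prediction with an unknown predictor covariance matrix. He shows that a multiple of least squares is asymptotically optimal among linearly equivariant rules, and that nontrivial equivariant prediction is impossible when the dimension exceeds $n$. Our estimator without the static responses is a multivariate version of his. Our lower bound needs no equivariance, and it holds on the much smaller class of marginals of sparse graphical models.

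Our estimator with the static responses follows the inverse regression approach of Cook, Forzani and Rothman (2013), and uses the constraint of Cai, Liu and Luo (2011). The factors in our variance formulas also appear in classical error formulas for particular discriminant rules; see Raudys and Young (2004). Chandrasekaran, Parrilo and Willsky (2012) study how marginalization alters a sparse precision matrix, and give conditions under which the structure remains recoverable. Our main prior has the form that Kiefer and Schwartz (1965) use to prove the admissibility of multivariate tests. We show that it is asymptotically least favorable for estimating $\beta_{\mathcal D}$, and that sparsely connected static responses can generate it.

**Outline of the paper.** Section 2 defines the risks and gives the two ingredients of the example. Section 3 contains the estimators and the minimax theorems. Section 4 evaluates the limits numerically. All proofs are in the Supplementary Material that follows.

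## 2. The role of static responses

We treat the predictors as fixed, and write $\mathbb X_c$ for the centered design matrix. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Let $\mathcal M(d,K)$ be the set of symmetric matrices with at most $d$ nonzero off-diagonal entries per row and eigenvalues in $[1/K,K]$. Both $d\ge1$ and $K\ge1$ may depend on $n$.

**Assumption 1.** The sets $\mathcal D,\mathcal A,\mathcal S$ are known, $p$ and $q$ are fixed, $S_X=\mathbb X_c^T\mathbb X_c/n\to\Sigma_X\succ0$, and $m/n\to\kappa\in(0,\infty)$.

**Assumption 2.** $K^6d^2\log r=o(n)$.

Fix $q\times q$ matrices $\Sigma_0\succ0$ and $0\prec\rho\prec I$. The eigenvalues of $\rho$ will be the limiting squared canonical correlations between $\varepsilon_{\mathcal D}$ and $\varepsilon_{\mathcal A}$.

**Definition 1.** The class $\mathcal U_n$ consists of all $\Omega\succ0$ with $\Omega_{\mathcal D,\mathcal S}=0$ and

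$$\|\Sigma_{\mathcal D}-\Sigma_0\|\le n^{-1/4},\qquad \|\Sigma_{\mathcal D|\mathcal A}-\Sigma_0^{1/2}(I-\rho)\Sigma_0^{1/2}\|\le n^{-1/4}.$$

The sparse class is $\mathcal G_n=\{\Omega\in\mathcal U_n:\Omega_{-\mathcal D}\in\mathcal M(d,K)\}$, where $\Omega_{-\mathcal D}$ is the block of $\Omega$ indexed by $\mathcal A\cup\mathcal S$.

We allow zero columns in $\Omega_{\mathcal D,\mathcal A}$. Excluding them changes none of the minimax limits; see Section S5.

**Definition 2.** Fix a nonzero $a\in\mathbb R^{pq}$. For a class $\mathcal C$, let

$$R_n^{\rm keep}(\mathcal C)=\inf_{\hat\theta}\ \sup_{\alpha,\ \beta_{\mathcal D},\ \Omega\in\mathcal C} n\,E\{\hat\theta-a^T\mathrm{vec}(\beta_{\mathcal D})\}^2,$$

where the infimum is over all estimators. Define $R_n^{\rm drop}(\mathcal C)$ in the same way, over estimators that do not use $Y_{\mathcal S}$.

Put $\Lambda=\rho(I-\rho)^{-1}$. For $t\ge0$, define

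$$V(t)=\Sigma_0^{1/2}\{I+t\Lambda^2(\Lambda+\kappa I)^{-1}\}^{-1}\Sigma_0^{1/2},\qquad v(t)=a^T\{\Sigma_X^{-1}\otimes V(t)\}a.\tag{2.1}$$

The function $v$ is strictly decreasing, and $v(0)$ is the limiting risk of ordinary least squares (OLS). We will see that keeping the static responses corresponds to $t=1$, and discarding them to $t=(1-\kappa)_+$.

The relevant nuisance parameter is $\Psi=\mathrm{var}(\varepsilon_{\mathcal A}\mid\varepsilon_{\mathcal D})$. Its inverse is the Schur complement

$$\Psi^{-1}=\Omega_{\mathcal A}-\Omega_{\mathcal A,\mathcal S}\Omega_{\mathcal S}^{-1}\Omega_{\mathcal S,\mathcal A}.\tag{2.2}$$

The first proposition shows that (2.2) can be exactly a dense low-rank perturbation of the identity, even though $\Omega_{-\mathcal D}$ is sparse.

**Proposition 1.** *Let $m,b\ge2$ be integers and $\ell=\lceil\log m/\log b\rceil$. Suppose $F\in\mathbb R^{m\times q}$ has no zero entries, and its columns have squared norms in $[c,1/c]$. Then there is a matrix in $\mathcal M(b\max(q,2),C\ell)$, of order at most $m+q\{m/(b-1)+\ell\}$, whose Schur complement on the first $m$ coordinates is $I+FF^T$. The constant $C$ depends only on $c$ and $q$.*

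The second proposition shows that a suitable mixture over such perturbations is exactly Gaussian, given the ancillary responses.

**Proposition 2.** *Let $n\ge m+q$, and let $\Phi\succ0$ and $L$ be symmetric $q\times q$ matrices. Draw $\eta\in\mathbb R^{m\times q}$ from the density proportional to $|I+\eta^T\eta|^{-n/2}$. Given $\eta$, draw $n$ independent error vectors from*

$$\varepsilon_{\mathcal A}\sim N\{0,(I+\eta\eta^T)^{-1}\},\qquad \varepsilon_{\mathcal D}\mid\varepsilon_{\mathcal A}\sim N(L\eta^T\varepsilon_{\mathcal A},\Phi),\tag{2.3}$$

*and collect them in $Z\in\mathbb R^{n\times m}$ and $\mathbb E\in\mathbb R^{n\times q}$, respectively. Let $P$ be the projection onto the column space of $Z$. After integrating out $\eta$,*

$$\mathrm{vec}(\mathbb E^T)\mid Z\sim N(0,\ I_n\otimes\Phi+P\otimes L^2).$$

*If $q$ is fixed and $m/n$ has a limit in $(0,1)$, then $\eta^T\eta=\{m/(n-m)\}I+O_P(n^{-1/2})$.*

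## 3. Estimation with and without static responses

### 3.1. Construction of the estimators

Let $\tilde\beta$ be the OLS estimator, $N=n-p-1$, and $\kappa_n=m/N$. In an orthonormal basis of the residual space, the OLS residuals form a matrix $W\in\mathbb R^{N\times r}$. Its rows are independent $N(0,\Sigma)$ vectors, and it is independent of $\tilde\beta$. Put $\hat\Sigma_{\mathcal D}=W_{\mathcal D}^TW_{\mathcal D}/N$. Both estimators have the form

$$\hat\beta_{\mathcal D}=\tilde\beta_{\mathcal D}-\hat\Gamma\tilde\beta_{\mathcal A},\tag{3.1}$$

where $\hat\Gamma$ is a function of $W$. Neither uses $\rho$ or $\Sigma_0$. Below, $(\cdot)_+$ sets negative eigenvalues to zero.

**Static responses kept.** Let $S$ be the residual covariance matrix, on $N-q$ degrees of freedom, from regressing $W_{-\mathcal D}$ on $W_{\mathcal D}$. Let $\lambda=C_0K(\log r/n)^{1/2}$, for a large absolute constant $C_0$.

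*Step 1.* Choose $\hat\Omega\in\mathcal M(d,K)$ such that every entry of $S\hat\Omega-I$ is at most $\lambda$ in absolute value. Take $\hat\Omega=I$ if there is no such matrix. Estimate $\Psi^{-1}$ by $\hat\Xi=\{(\hat\Omega^{-1})_{\mathcal A}\}^{-1}$.

*Step 2.* Put $\hat B=W_{\mathcal A}^TW_{\mathcal D}\hat\Sigma_{\mathcal D}^{-1/2}/N$ and $\hat\Lambda=(\hat B^T\hat\Xi\hat B-\kappa_nI)_+$. Define $\hat\beta^{\rm keep}_{\mathcal D}$ by (3.1), with

$$\hat\Gamma=\hat\Sigma_{\mathcal D}^{1/2}\hat\Lambda(\hat\Lambda^2+\hat\Lambda+\kappa_nI)^{-1}\hat B^T\hat\Xi.\tag{3.2}$$

Step 1 is chosen for its short analysis rather than its speed. Any function of $S$ that satisfies (S.3) below can replace it.

**Static responses discarded.** If $\kappa\ge1$, take $\hat\beta^{\rm drop}_{\mathcal D}=\tilde\beta_{\mathcal D}$. If $\kappa<1$, regress $W_{\mathcal D}$ on $W_{\mathcal A}$. This gives coefficients $\tilde\Gamma\in\mathbb R^{q\times m}$ and a residual covariance matrix $\hat\Sigma_{\mathcal D|\mathcal A}$ on $N-m$ degrees of freedom. Put $\check\Lambda=(\hat\Sigma_{\mathcal D}^{1/2}\hat\Sigma_{\mathcal D|\mathcal A}^{-1}\hat\Sigma_{\mathcal D}^{1/2}-I)_+$. Define $\hat\beta^{\rm drop}_{\mathcal D}$ by (3.1), with

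$$\hat\Gamma=\hat\Sigma_{\mathcal D}^{1/2}\check\Lambda\Big(\check\Lambda+\frac{\kappa_n}{1-\kappa_n}I\Big)^{-1}\hat\Sigma_{\mathcal D}^{-1/2}\tilde\Gamma.\tag{3.3}$$

The oracle estimator of Khare and Su is (3.1) with $\hat\Gamma=\tilde\Gamma$.

### 3.2. Theoretical properties

We say that an estimator *attains $V(t)$* on a class if, along every parameter sequence in the class,

$$\sqrt n\,\mathrm{vec}(\hat\beta_{\mathcal D}-\beta_{\mathcal D})\xrightarrow{d}N\{0,\Sigma_X^{-1}\otimes V(t)\},$$

and the second moments also converge.

**Theorem 1.** *Under Assumptions 1 and 2, $\hat\beta_{\mathcal D}^{\rm keep}$ attains $V(1)$ on $\mathcal G_n$, and $R_n^{\rm keep}(\mathcal G_n)\to v(1)$.*

The next theorem is the main result.

**Theorem 2.** *Suppose Assumption 1 holds.*

1. *(Upper bound) The estimator $\hat\beta_{\mathcal D}^{\rm drop}$ attains $V\{(1-\kappa)_+\}$ on $\mathcal U_n$.*

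2. *(Lower bound) Let $t>0$ and $t\ge1-\kappa$. There is a constant $C=C(t,\kappa,\rho,q)$ such that, if Assumption 2 holds and*
$$d\ge2\max(q,2),\qquad K\log d\ge C\log n,\qquad d\,r_{\mathcal S}\ge Cn,\tag{3.4}$$
*then $\liminf R_n^{\rm drop}(\mathcal G_n)\ge v(t)$. In the last inequality of (3.4), $C$ can be chosen to depend only on $q$.*

*Thus, under Assumption 2, $R_n^{\rm drop}(\mathcal G_n)\to v(1-\kappa)$ if $\kappa<1$ and (3.4) holds for $t=1-\kappa$. If $\kappa\ge1$ and the middle condition is strengthened to $K\log d/\log n\to\infty$, then $R_n^{\rm drop}(\mathcal G_n)\to v(0)$, so that OLS is asymptotically minimax.*

Assumption 2 and (3.4) hold together when $d\asymp n^{1/3}$, $K$ is a large constant, and $r_{\mathcal S}$ is a large multiple of $n^{2/3}$. For $q\le2$, they also hold when $d=4$, with $K$ and $r_{\mathcal S}$ large multiples of $\log n$ and $n$.

**Remark 1.** If $r_{\mathcal S}=o(n)$, Theorem 1 can be applied with $\mathcal A\cup\mathcal S$ in place of $\mathcal A$, since neither $\kappa$ nor $\rho$ changes. In the first example above, an estimator that does not know which responses are static therefore has smaller limiting maximum risk than every estimator in the oracle model that discards them.

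The same prior settles the problem without sparsity.

**Corollary 1.** *Under Assumption 1, both $R_n^{\rm keep}(\mathcal U_n)$ and $R_n^{\rm drop}(\mathcal U_n)$ converge to $v\{(1-\kappa)_+\}$.*

For $q=1$, the variance of (3.1) is proportional to the out-of-sample prediction error of $\hat\Gamma$. Corollary 1 thus removes the equivariance restriction from Dicker's optimality result, in the asymptotic minimax sense. Together with Theorem 2, it also shows that discarding the static responses can be exactly as costly as giving up the sparsity assumption.

### 3.3. The number of static responses

Theorem 2 uses on the order of $n/d$ static responses. Under bounded eigenvalues, no smaller order can cause a first-order loss.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $K$ is fixed, and $d\,r_{\mathcal S}=o(n)$. Then $R_n^{\rm drop}(\mathcal G_n)\to v(1)$.*

We do not know whether the middle condition in (3.4) is necessary. In particular, the case in which $d$ and $K$ are both bounded and $r_{\mathcal S}$ is at least of order $n$ remains open.

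## 4. Numerical illustration

Table 1 evaluates the limits for $q=1$ and $\rho=0.9$, approximately the largest squared canonical correlation in the simulation of Khare and Su. The entries come from the formulas and are not simulated. With $\Sigma$ known, the efficiency would be 10.

**Table 1.** Limiting efficiency relative to OLS, under the conditions for the exact limits in Theorems 1 and 2.

| $\kappa$ | 0.25 | 0.5 | 0.9 | 1 | 2 | 10 |
|---|---|---|---|---|---|---|
| Minimax, static responses kept | 9.76 | 9.53 | 9.18 | 9.10 | 8.36 | 5.26 |
| Minimax, static responses discarded | 7.57 | 5.26 | 1.82 | 1 | 1 | 1 |
| Oracle estimator of Khare and Su | 7.50 | 5.00 | 1.00 | – | – | – |

The last row follows from (S.4), which shows that the variance of that estimator is inflated by $1/(1-\kappa)$. The same identity shows that there is no inflation when $m=o(n)$. In that case, static responses can be discarded at no first-order cost.

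## Supplementary Material

### S1. Proof of Proposition 1

Let $f$ be a column of $F$. Build a tree whose leaves, at level 0, are $1,\dots,m$. Form level $j$ by grouping level $j-1$ into $\lceil m/b^j\rceil$ nonempty sets of at most $b$ nodes. Level $\ell$ consists of a single root $o$, and there are at most $m/(b-1)+\ell$ internal nodes.

Give leaf $i$ the weight $w_i=f_i$. Give an internal node $u$ the weight $w_u=(\sum_{v\to u}w_v^2)^{1/2}$, where $v\to u$ means that $v$ is a child of $u$. Attach a variable $y_u$ to each internal node, and write $y_i=z_i$ at the leaves. Define

$$e_u=y_u-\sum_{v\to u}\frac{w_v}{w_u}y_v,\qquad Q_f(z,y)=2\|f\|^2\big(\ell\|e\|^2+y_o^2\big).$$

For fixed $z$, the map from the internal variables $y$ to $e$ is a bijection. Summing $w_ue_u$ over the internal nodes telescopes, and gives

$$y_o=f^Tz/\|f\|+g^Te,\qquad g_u=w_u/\|f\|,\qquad \|g\|^2=\ell.$$

The minimum of $\ell\|e\|^2$ subject to $g^Te=\tau$ is $\tau^2$. Hence

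$$\min_yQ_f(z,y)=2\|f\|^2\min_\tau\{\tau^2+(f^Tz/\|f\|+\tau)^2\}=(f^Tz)^2.$$

Use separate internal variables for each column of $F$, and let $Q=\|z\|^2+\sum_fQ_f$. The minimum of $Q$ over the internal variables is $z^T(I+FF^T)z$. Thus the matrix of $Q$ has the required Schur complement.

A variable interacts only with its children, parent, and siblings. Internal nodes therefore have degree at most $2b$, and leaves have degree at most $qb$.

In each tree, the level vectors satisfy $y^{(j)}=A_jy^{(j-1)}+e^{(j)}$, where $A_j$ has orthonormal rows. It follows that $\|e\|^2\le4(\|z\|^2+\|y\|^2)$, which bounds the largest eigenvalue by $C\ell$. It also follows that $\|y^{(j)}\|\le\|z\|+\sqrt\ell\|e\|$, so

$$\|y\|^2\le2\ell(\|z\|^2+\ell\|e\|^2)\le C\ell Q.$$

Summing over the trees and enlarging $C$ bounds the smallest eigenvalue below by $1/(C\ell)$. ∎

### S2. Proof of Proposition 2

Let $G$ be an $m\times q$ standard normal matrix, and let $A\sim\mathrm{Wishart}_q(n-m,I)$ be independent of $G$. Given $A$, the density of $\eta=GA^{-1/2}$ is proportional to $|A|^{m/2}\exp\{-\mathrm{tr}(A\eta^T\eta)/2\}$. Integrating over $A$ gives a multiple of $|I+\eta^T\eta|^{-n/2}$. The prior is therefore proper, and the expansion of $\eta^T\eta$ follows from the central limit theorem for $G^TG$ and $A$.

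The likelihood of $Z$ contains the factor $|I+\eta\eta^T|^{n/2}$, which cancels the prior density. The joint density of $(Z,\eta)$ is thus proportional to

$$\exp\{-\tfrac12\|Z\|_F^2-\tfrac12\|Z\eta\|_F^2\}.$$

Almost surely, $Z$ has full column rank. Given $Z$, the columns of $\eta$ are independent $N\{0,(Z^TZ)^{-1}\}$ vectors, so those of $Z\eta$ are independent $N(0,P)$ vectors. Finally, $\mathbb E$ is the sum of $Z\eta L$ and an independent matrix with independent $N(0,\Phi)$ rows. ∎

### S3. Upper bound in Theorem 1

Fix any parameter sequence in the class. Given $W$, an estimator of the form (3.1) satisfies

$$\sqrt n\,\mathrm{vec}(\hat\beta_{\mathcal D}-\beta_{\mathcal D})\sim N(0,S_X^{-1}\otimes V_n),\qquad V_n=\mathrm{var}(\varepsilon_{\mathcal D}-\hat\Gamma\varepsilon_{\mathcal A}\mid W),$$

where $\varepsilon$ is a new error vector. It therefore attains $V(t)$ if $V_n\to V(t)$ in probability and $E\|V_n\|^2$ is bounded.

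*Step 1.* The matrix $S$ is the sample covariance matrix of $N-q$ independent $N(0,\Omega_{-\mathcal D}^{-1})$ vectors. It is independent of $(\hat B,\hat\Sigma_{\mathcal D})$.

We use the following standard bound (Vershynin (2018), Theorem 4.6.1). Let $\hat A$ be a centered Gaussian sample covariance matrix of order $u$, with mean $A$ and at least $n/2$ degrees of freedom. If $u+z\le n$, then

$$\Pr\big[\|A^{-1/2}\hat AA^{-1/2}-I\|>C\{(u+z)/n\}^{1/2}\big]\le2e^{-z}.\tag{S.1}$$

By (S.1), Bernstein's inequality for products of normal variables, and a union bound, the following hold with probability at least $1-r^{-2}$ for large $n$:

- Every entry of $S\Omega_{-\mathcal D}-I$ is at most $\lambda$ in absolute value.
- $x^TSx\ge\|x\|^2/(2K)$ for every $x$ with at most $2d+1$ nonzero entries.

On this event, $\Omega_{-\mathcal D}$ is feasible, and each column $x$ of $\hat\Omega-\Omega_{-\mathcal D}$ satisfies

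$$\|x\|^2/(2K)\le x^TSx\le2\lambda\|x\|_1\le2\lambda\sqrt{2d+1}\,\|x\|.\tag{S.2}$$

If a matrix has at most $s$ nonzero entries per row, the Cauchy–Schwarz inequality bounds its norm by $\sqrt s$ times its largest column norm. Thus $\|\hat\Omega-\Omega_{-\mathcal D}\|\le4K\lambda(2d+1)$, which is $o(1/K)$ by Assumption 2.

Consequently, $\hat\Omega$ lies between $\{1-o(1)\}\Omega_{-\mathcal D}$ and $\{1+o(1)\}\Omega_{-\mathcal D}$. Such relative bounds pass to inverses and principal submatrices. With $\Upsilon=\Psi^{1/2}\hat\Xi\Psi^{1/2}$, we obtain

$$\|\Upsilon-I\|\xrightarrow{P}0,\qquad E\|\Upsilon\|^4=O(1).\tag{S.3}$$

For the moment bound, note that $\|\Upsilon\|\le K^2$ always, and that $K^8r^{-2}\to0$.

*Step 2.* Write $\varepsilon_{\mathcal A}=By+\zeta$, where $y=\Sigma_{\mathcal D}^{-1/2}\varepsilon_{\mathcal D}$ and $\zeta\sim N(0,\Psi)$ are independent. Then

$$B^T\Psi^{-1}B=\Sigma_{\mathcal D}^{1/2}\Sigma_{\mathcal D|\mathcal A}^{-1}\Sigma_{\mathcal D}^{1/2}-I\to\Lambda,\qquad \hat B=B\Sigma_{\mathcal D}^{-1/2}\hat\Sigma_{\mathcal D}^{1/2}+N^{-1/2}\Psi^{1/2}G,$$

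where $G$ is an $m\times q$ standard normal matrix. By (S.3), in probability,

$$\hat B^T\hat\Xi B\to\Lambda,\qquad \hat B^T\hat\Xi\hat B\to\Lambda+\kappa I,\qquad \hat B^T\hat\Xi\Psi\hat\Xi\hat B\to\Lambda+\kappa I.$$

In particular, $\hat\Lambda\to\Lambda$. Given $W$, the vector $\hat B^T\hat\Xi\varepsilon_{\mathcal A}$ has limiting variance $\Lambda^2+\Lambda+\kappa I$ and limiting covariance $\Lambda$ with $y$. By (3.2),

$$V_n\xrightarrow{P}\Sigma_0^{1/2}\{I-\Lambda^2(\Lambda^2+\Lambda+\kappa I)^{-1}\}\Sigma_0^{1/2}=V(1).$$

The function of $\hat\Lambda$ in (3.2) has norm at most one, and $\Sigma_{\mathcal A}=\Psi+BB^T\preceq C\Psi$. Hence

$$\|V_n\|\le C\big(1+\|\hat\Sigma_{\mathcal D}\|\,\|\Psi^{-1/2}\hat B\|^2\|\Upsilon\|^2\big).$$

The right side has a bounded second moment, by (S.3) and the independence of $\Upsilon$ and $(\hat B,\hat\Sigma_{\mathcal D})$. ∎

### S4. Upper bound in Theorem 2

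The case $\kappa\ge1$ is immediate, so let $\kappa<1$. Put $\Gamma=\Sigma_{\mathcal D,\mathcal A}\Sigma_{\mathcal A}^{-1}$ and fix $c\in\mathbb R^q$. The vector $\Sigma_{\mathcal A}^{1/2}(\tilde\Gamma-\Gamma)^Tc$ is spherically distributed. By Hotelling's identity,

$$\|\Sigma_{\mathcal A}^{1/2}(\tilde\Gamma-\Gamma)^Tc\|^2\overset d=(c^T\Sigma_{\mathcal D|\mathcal A}c)\,\frac{\chi_m^2}{\chi^2_{N-m+1}},\tag{S.4}$$

with independent numerator and denominator. Polarization and spherical symmetry give, in probability,

$$(\tilde\Gamma-\Gamma)\Sigma_{\mathcal A}(\tilde\Gamma-\Gamma)^T-\frac{\kappa}{1-\kappa}\Sigma_{\mathcal D|\mathcal A}\to0,\qquad(\tilde\Gamma-\Gamma)\Sigma_{\mathcal A}\Gamma^T\to0.$$

Given $W$, the vector $\Sigma_{\mathcal D}^{-1/2}\tilde\Gamma\varepsilon_{\mathcal A}$ thus has limiting variance $A=\rho+\kappa(I-\rho)/(1-\kappa)$, and limiting covariance $\rho$ with $\Sigma_{\mathcal D}^{-1/2}\varepsilon_{\mathcal D}$.

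Since $\check\Lambda\to\Lambda$, the function of $\check\Lambda$ in (3.3) converges to $\rho A^{-1}$. Substituting $\rho=\Lambda(I+\Lambda)^{-1}$ gives

$$\Sigma_0^{-1/2}V_n\Sigma_0^{-1/2}\xrightarrow{P}I-\rho^2A^{-1}=\{I+(1-\kappa)\Lambda^2(\Lambda+\kappa I)^{-1}\}^{-1}.$$

That function of $\check\Lambda$ has norm at most one. For large $n$, the quantities $\|\hat\Sigma_{\mathcal D}\|$, $\|\hat\Sigma_{\mathcal D}^{-1}\|$, and (S.4) have bounded moments of any fixed order. Hence $E\|V_n\|^2$ is bounded. ∎

### S5. A reduction for the lower bounds

Let $\pi_n$ be a prior on $\Omega$. Let $Q_{n,h}$ be the law of the available data when $\Omega\sim\pi_n$, $\mathrm{vec}(\beta_{\mathcal D})=h/\sqrt n$, and $\alpha=-\beta\bar X$.

**Lemma S1.** *Suppose $\pi_n(\mathcal C_n)\to1$. Suppose also that, for some $J\succ0$ and every fixed $h$, under $Q_{n,0}$,*

$$\log\frac{dQ_{n,h}}{dQ_{n,0}}=h^T\Delta_n-\tfrac12h^T(\Sigma_X\otimes J)h+o_P(1),\qquad\Delta_n\xrightarrow dN(0,\Sigma_X\otimes J).$$

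*Then the minimax risk over $\mathcal C_n$, based on these data, has limit inferior at least $a^T(\Sigma_X^{-1}\otimes J^{-1})a$.*

*Proof.* Fix $M>0$, and let $\xi\sim N\{0,a^T(\Sigma_X^{-1}\otimes J^{-1})a\}$. The local asymptotic minimax theorem (van der Vaart and Wellner (1996), Theorem 3.11.5) states that every sequence of estimators satisfies

$$\sup_{\mathcal H\ \rm finite}\ \liminf_n\ \max_{h\in\mathcal H}E_{Q_{n,h}}\min\{(\sqrt n\hat\theta-a^Th)^2,M\}\ge E\min(\xi^2,M).$$

Each expectation on the left is at most the maximum risk over $\mathcal C_n$ plus $M\pi_n(\mathcal C_n^c)$. Let $n\to\infty$, and then let $M\to\infty$. ∎

In the next two sections, we take $\Sigma_0=I$. This amounts to multiplying $Y_{\mathcal D}$ by a fixed matrix, which leaves $\Omega_{-\mathcal D}$ unchanged. Our priors meet the two targets in Definition 1 to within $O_P(n^{-1/2})$, so the resulting change of tolerance is immaterial.

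This slack also lets us replace any zero columns of $\Omega_{\mathcal D,\mathcal A}$ by sufficiently small nonzero ones. The block $\Omega_{-\mathcal D}$ is unaffected, and the data law changes by $o(1)$ in total variation. The bound for the truncated loss is therefore unchanged.

### S6. Lower bound in Theorem 1

Let $\varepsilon_{\mathcal D}\sim N(0,I)$ and $\varepsilon_{\mathcal A}=B\varepsilon_{\mathcal D}+\zeta$, where $\varepsilon_{\mathcal D}$, $\zeta$, and $\varepsilon_{\mathcal S}$ are independent standard normal vectors. Give $B$ independent $N(0,\Lambda/m)$ rows. Then $\Omega_{-\mathcal D}=I$ and

$$\Sigma_{\mathcal D|\mathcal A}^{-1}=I+B^TB=I+\Lambda+O_P(n^{-1/2}),$$

so $\pi_n(\mathcal G_n)\to1$. The static responses cancel from the likelihood ratio.

Rotate the observations using an orthogonal matrix whose first $p$ columns are $\mathbb X_c(\mathbb X_c^T\mathbb X_c)^{-1/2}$. The first $p$ rotated rows have a dynamic part $U$, with mean $H=\sqrt nS_X^{1/2}\beta_{\mathcal D}^T$, and an ancillary part $Z_0$. Call the other $n-p$ rows $W'$. Their law does not depend on $H$.

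Given $W'$, the rows of $B$ are independent normal vectors with covariance matrix

$$C_n=(m\Lambda^{-1}+W_{\mathcal D}'^TW'_{\mathcal D})^{-1}\preceq\Lambda/m.$$

Let $\bar B=E(B\mid W')$. Given $W'_{\mathcal D}$, its rows are independent $N(0,\Lambda/m-C_n)$ vectors. Hence

$$\bar B^T\bar B\xrightarrow{P}\Lambda-\kappa(\kappa\Lambda^{-1}+I)^{-1}=\Lambda^2(\Lambda+\kappa I)^{-1}.$$

Put $R_H=Z_0-(U-H)\bar B^T$ and $G_H=(U-H)C_n(U-H)^T$. Up to a constant, the log density of $(U,Z_0)$ given $W'$ is

$$-\tfrac12\|U-H\|_F^2-\tfrac m2\log|I+G_H|-\tfrac12\mathrm{tr}\{(I+G_H)^{-1}R_HR_H^T\}.$$

Under $Q_{n,0}$, and given $(U,W')$, the columns of $R_0$ are independent $N(0,I+G_0)$ vectors. For bounded $H$, it follows that $G_H=O_P(1/n)$ and $R_HR_H^T=mI+o_P(n)$. The first-order terms in $G_H$ therefore cancel up to $o_P(1)$, and the log density equals

$$-\tfrac12\|U-H\|_F^2-\tfrac12\|R_H\|_F^2+o_P(1).$$

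The log likelihood ratio is thus

$$\mathrm{tr}\{H^T(U+R_0\bar B)\}-\tfrac12\mathrm{tr}\{H(I+\bar B^T\bar B)H^T\}+o_P(1).$$

The rows of $U+R_0\bar B$ converge jointly to independent $N(0,J)$ vectors, where $J=I+\Lambda^2(\Lambda+\kappa I)^{-1}$. Lemma S1 gives $\liminf R_n^{\rm keep}(\mathcal G_n)\ge v(1)$. ∎

### S7. Lower bound in Theorem 2 and proof of Corollary 1

Let $\kappa'=\kappa/(\kappa+t)$. Then $0<\kappa'<1$ and $\kappa'\le\kappa$. Put $m'=\min(m,\lfloor\kappa'n\rfloor)$, so that $m'/n\to\kappa'$. Apply the prior of Proposition 2 to $m'$ ancillary responses, with

$$\Phi=I-\rho,\qquad L=(n\rho/m')^{1/2}.$$

Let the remaining ancillary responses be independent standard normal variables.

*Membership in the class.* Under (2.3), $\Sigma_{\mathcal D|\mathcal A}=I-\rho$ and

$$\Sigma_{\mathcal D}=\Phi+L\,\eta^T\eta(I+\eta^T\eta)^{-1}L=I+O_P(n^{-1/2}).$$

In the joint precision matrix of (2.3), the ancillary block is $I+FF^T$, where $F=\eta(I+L\Phi^{-1}L)^{1/2}$. Almost surely, $F$ has no zero entries. Moreover,

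$$F^TF\xrightarrow{P}(\kappa'I+\Lambda)/(1-\kappa'),$$

so its column norms are bounded above and away from zero with probability tending to one.

On this event, apply Proposition 1 with $b=\lfloor d/\max(q,2)\rfloor\ge2$, and take the internal nodes as static responses. Assumption 2 gives $d^2=o(n)$. Therefore $\ell\le C_q\log n/\log d$, and there are at most $C_qn/d$ internal nodes. By (3.4), enough static responses are available, and the constructed matrix belongs to $\mathcal M(d,K)$. Unused static responses are made independent standard normal, as are all static responses off this event.

Use this matrix as $\Omega_{-\mathcal D}$. Keep the blocks $\Omega_{\mathcal D}$ and $\Omega_{\mathcal D,\mathcal A}$ from (2.3), and set $\Omega_{\mathcal D,\mathcal S}=0$. Eliminating $\mathcal S$ recovers exactly the precision matrix of the dynamic and ancillary errors specified above. Thus $\Omega\succ0$, the retained responses have the specified law, and $\pi_n(\mathcal G_n)\to1$.

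*Information in the mixture.* By Proposition 2, given $Z$, the dynamic responses follow a normal linear model with known covariance matrix. The law of $Z$ does not depend on $h$. The log likelihood ratio is therefore exactly $h^T\Delta_n-h^TJ_nh/2$, where $\Delta_n\mid Z\sim N(0,J_n)$ under $h=0$, and

$$J_n=\frac{\mathbb X_c^T(I-P)\mathbb X_c}{n}\otimes\Phi^{-1}+\frac{\mathbb X_c^TP\mathbb X_c}{n}\otimes(\Phi+L^2)^{-1}.$$

The law of $Z$ is invariant under left multiplication by orthogonal matrices. Hence $u^TPu\sim\mathrm{Beta}\{m'/2,(n-m')/2\}$ for every fixed unit vector $u$, and $\mathbb X_c^TP\mathbb X_c/n\to\kappa'\Sigma_X$ in probability. It follows that $J_n\to\Sigma_X\otimes J$ in probability, where

$$
\begin{aligned}
J&=(1-\kappa')(I-\rho)^{-1}+\kappa'(I-\rho+\rho/\kappa')^{-1}\\
&=I+(1-\kappa')\Lambda^2(\Lambda+\kappa'I)^{-1}\\
&=I+t\Lambda^2\{(\kappa+t)\Lambda+\kappa I\}^{-1}\\
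&\preceq I+t\Lambda^2(\Lambda+\kappa I)^{-1}.
\end{aligned}
$$

The last step uses $\kappa+t\ge1$. Lemma S1 now proves part 2 of Theorem 2. For the exact limits, combine this with part 1, taking $t=1-\kappa$ when $\kappa<1$, and letting $t\downarrow0$ when $\kappa\ge1$.

For Corollary 1, use the same prior on the dynamic and ancillary errors, but make all static responses independent standard normal. This prior concentrates on $\mathcal U_n$, and observing the static responses does not change the likelihood ratio. The same lower bound therefore holds for both risks, and Section S4 gives the matching upper bound. ∎

### S8. Proof of Theorem 3

Since $R_n^{\rm drop}\ge R_n^{\rm keep}$, only the upper bound is needed. By Section S3, it suffices to construct a function $\hat\Xi$ of $S_{\mathcal A}$ that satisfies (S.3).

Let $k=d\,r_{\mathcal S}=o(n)$. We may assume $k\ge1$. At most $k$ ancillary responses have a static neighbor; call this set $\mathcal T$. By (2.2), $\Xi=\Psi^{-1}$ agrees with $\Omega_{\mathcal A}$ outside $\mathcal T\times\mathcal T$. Its eigenvalues lie in $[1/K,K]$.

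For a large constant $C$, put $\delta_n=CK[\{k\log(em/k)+\log n\}/n]^{1/2}$, which tends to zero. Choose a set $\mathcal T'$ with $|\mathcal T'|\le k$, and a symmetric $\hat\Xi$ with eigenvalues in $[1/K,K]$, such that:

1. Outside $\mathcal T'\times\mathcal T'$, each row of $\hat\Xi$ has at most $d$ nonzero off-diagonal entries.
2. Every entry of $S_{\mathcal A}\hat\Xi-I$ is at most $\lambda$ in absolute value.
3. Every principal submatrix of $S_{\mathcal A}-\hat\Xi^{-1}$ of order at most $2k$ has norm at most $\delta_n$.

Take $\hat\Xi=I$ if no such pair exists. By Bernstein's inequality, (S.1), and a union bound, $(\mathcal T,\Xi)$ is feasible with probability tending to one. We work on this event and on the event of Section S3.

Let $I_1=\mathcal T\cup\mathcal T'$ and $I_2=\mathcal A\setminus I_1$, and partition matrices accordingly. The columns of $\hat\Xi-\Xi$ indexed by $I_2$ form a matrix with at most $2d+1$ nonzero entries in each row and column. The argument at (S.2) bounds its norm by $4K\lambda(2d+1)=o(1)$.

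For the remaining block, use

$$\Xi_{11}=\{(\Xi^{-1})_{11}\}^{-1}+\Xi_{12}\Xi_{22}^{-1}\Xi_{21},$$

and the same identity for $\hat\Xi$. Condition 3 gives $\|(\hat\Xi^{-1}-\Xi^{-1})_{11}\|\le2\delta_n$. All the inverted matrices have eigenvalues in $[1/K,K]$, so $\|\hat\Xi_{11}-\Xi_{11}\|=o(1)$.

Thus $\|\hat\Xi-\Xi\|\to0$ in probability. Because $K$ is fixed, both parts of (S.3) follow. ∎
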